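# When Does a Decision Transformer Adapt to New Dynamics? Exact Rates for Context Length and Return Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a Decision Transformer (DT) that is trained on pooled source and target trajectories and then run in the target. The model must infer the domain from its context, and it counts its own past actions as evidence. We determine the cost of this inference in finite ergodic environments with horizon $H$. When the two demonstrators differ more than the two dynamics, a long context locks onto the source policy. Our main theorem gives the exact exponent of the resulting loss for every logarithmic context length and every polynomial ratio of source to target data. For a fixed ratio, the best context length is $\log H$ divided by the Chernoff information between the domains. It gives sublinear loss in bandits and under small shifts, but in some two-state problems no context length does. We also find the sharp amount of *inconsistency* in the augmented returns that reduces the loss to a constant. This gain requires no knowledge of the target return distribution.

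## 1 Introduction

Off-dynamics reinforcement learning (RL) uses plentiful data from a source environment to learn a policy for a target with different dynamics (Eysenbach et al., 2021; Liu et al., 2022). Sequence models such as DT (Chen et al., 2021) appear well suited to it, because recent transitions reveal which dynamics are in force.

Wang et al. (2026) began the study of DT in this setting. Their method, REAG, transforms source returns to match the target return distribution and trains on the pooled data. Their guarantee assumes an oracle for the transformation, a nearly deterministic target, and bounded overlap between the two laws of the model's input. For a fixed shift, that overlap constant grows exponentially with the context length. Three of their experimental findings lie outside this theory:

- Pooling can do great harm. On Hopper medium-expert, source data with a shifted body mass lowers the DT score from 100.7 to 33.6.
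- Augmented returns that are inconsistent with the rewards usually work better than consistent ones.
- Performance barely depends on the quality of the critics used for relabeling.

We ask when a pooled DT adapts to the target, and what return augmentation changes. We assume no oracle and no near-determinism. Our contributions are as follows.

- We find the exact exponent of the number of steps on which the pooled DT follows the source, as a function of context length and data ratio. We convert this count into lost return with the exact leading constant (Theorem 4.4).
- We obtain three regimes: long contexts adapt, only logarithmic contexts adapt, or no context adapts. In the middle regime we find the best context length and the critical amount of source data beyond which every context fails (Corollary 4.8).
- We give a sharp threshold at which inconsistent augmentation restores adaptation (Theorem 4.6). This supplies one mechanism for all three findings above.

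## 2 Related Work

Theory for return-conditioned supervised learning treats the model's input as the state of a single environment (Brandfonbrener et al., 2022; Liu et al., 2025; Russo, 2026). Wang et al. (2026) reduce the off-dynamics problem to that case through their oracle. These analyses do not describe how a model infers the domain from its own rollout.

Ortega et al. (2021) explained that a sequence model mistakes its own actions for evidence about a hidden variable. They also noted that inputs which identify the task remove the problem. Swamy et al. (2022) studied the resulting latching, and exhibited sharp transitions between success and failure of full-history cloning in a bandit. Both works propose on-policy training. The drift criterion in Theorem 4.6 is of a kind familiar from misspecified social learning (Bohren and Hauser, 2021), and we prove it here for controlled Markov chains. Gautam et al. (2026) study, empirically, the choice of a DT's context at run time. To our knowledge, no earlier work determines the loss as a function of context length.

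The closest mathematical work is by Pinsky (2013, 2017). He computes the limiting speed of a random walk that switches between i.i.d. increment laws when a moving average crosses a threshold. The picture of competing phases, with lifetimes given by large deviations, comes from that work. Our increments are Markovian and our threshold is soft, so rapid switching can change the drift. Lemma B.2 handles this difficulty. We also let the window grow jointly with the horizon.

## 3 Preliminary

**Sequential Decision-Making.** States, actions and rewards lie in finite sets, and rewards are integers. Domain $d\in\{S,T\}$ has kernel $P^d(r,s'\mid s,a)$, and the two domains share an initial law. A *step* is $x_t=(s_t,a_t,r_t,s_{t+1})$. The return is $g(\tau)=\sum_{t\le H}r_t$, and $J(\pi)$ is its mean in the target. Constants $c,C>0$ do not depend on the horizon, the context length or the sample sizes.

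**Pooled Decision Transformer.** There are $N^d$ trajectories from domain $d$. A target trajectory has label $g(\tau)$ and a source trajectory has label $\psi(g(\tau))$, possibly binned. The context of length $K$ is
$$c_t=(x_{t-k},\dots,x_{t-1},s_t),\qquad k=\min\{K,t-1\}.$$
Training minimizes $-\sum_\tau\sum_t\log\pi_t(a_t\mid c_t,\mathrm{label}(\tau))$. This is the trajectory-level objective of Wang et al. (2026), with the history cut to $K$ steps. Let $\pi_K$ be its population minimizer, run in the target with a fixed prompt $f$.

Let $\alpha^d$ be the probability of label $f$ in domain $d$. The prior odds of the source are
$$\Omega=\frac{N^S\alpha^S}{N^T\alpha^T},$$
which we assume bounded away from zero. Let $w_t$ be the pooled posterior probability of the target given $(t,c_t,f)$. Then
$$\pi_K=w_t\,\pi^T+(1-w_t)\,\pi^S,$$
where $\pi^d$ is the population DT of domain $d$ alone. We may therefore view each action as drawn from $\pi^S$ with probability $1-w_t$, and we call this a *source step*. The expected number of source steps at deployment is
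$$\mathcal R_K=\mathbb E\sum_{t\le H}(1-w_t).$$

**Return Augmentation.** A DT sees rewards as differences of successive return labels. An augmentation is *consistent* if these differences remain the true rewards. Transforming the return separately at each step, as REAG does, generally breaks this. We model inconsistency by a rate $q\in[0,1)$: independently with probability $q$, a step in the source data displays a value that is not a possible reward. Put $\lambda=-\log(1-q)$. We take $q=0$ unless stated otherwise.

## 4 In-Context Adaptation under Return Augmentation

### 4.1 Framework

Let $\beta^S,\beta^T$ be stationary policies, called the demonstrators. Define three step kernels:
$$Q^T=\beta^TP^T,\qquad Q^S=\beta^SP^S,\qquad Q^\times=\beta^SP^T.$$
The last one runs the source demonstrator in the target.

**Assumption 4.1.** Both demonstrators give every action positive probability. The laws $P^S(\cdot\mid s,a)$ and $P^T(\cdot\mid s,a)$ have the same support. The state chain of $Q^T$ is irreducible and aperiodic, and $Q^S\ne Q^T$.

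**Assumption 4.2.** There is $\epsilon_H\to0$ with the following property. In domain $d$, conditionally on label $f$, every value of $(c_t,a_t)$ has probability within a factor $e^{\pm\epsilon_H}$ of its probability under $Q^d$.

Assumption 4.2 says that the prompt selects one demonstrator in each domain. If the label names a quality tier, it holds with $\epsilon_H=0$ for every $K$. It also holds for return labels.

**Lemma 4.3.** Let each dataset come from a fixed finite mixture of stationary full-support policies with distinct average rewards. Suppose one component is $\beta^d$, with average reward $\bar r^d$. Let $B^d$ be the set of raw returns that receive label $f$. Under Assumption 4.1, Assumption 4.2 holds in both cases below.

1. *Binned returns.* For some $\delta>0$, $B^d$ contains all integers within $\delta H$ of $H\bar r^d$, and none within $\delta H$ of the corresponding value for another component. Also $K\le cH$. In this case $\epsilon_H\le e^{-cH}$ for large $H$.
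2. *Exact returns.* $B^d$ is nonempty and lies within $O(\sqrt H)$ of $H\bar r^d$, and $K=o(\sqrt H)$. Rewards are aperiodic: the matrix $M_\xi(s,s')=\sum_{a,r}Q^d(a,r,s'\mid s)e^{i\xi r}$ has spectral radius below 1 for $0<|\xi|\le\pi$.

Each step contributes the following evidence for the target:
$$\ell(x)=\log\frac{\beta^T(a\mid s)}{\beta^S(a\mid s)}+\log\frac{P^T(r,s'\mid s,a)}{P^S(r,s'\mid s,a)}.$$
The second term is the reward correction of Eysenbach et al. (2021). The first is generated by the model itself. With expectations under the stationary law of $Q^\times$, define
$$D_{\rm act}=\mathbb E\,\mathrm{KL}(\beta^S\|\beta^T),\qquad D_{\rm env}=\mathbb E\,\mathrm{KL}(P^T\|P^S).$$
The stationary mean of $\ell$ is $m_\times=D_{\rm env}-D_{\rm act}$ under $Q^\times$. Under $Q^T$ it is an averaged KL divergence $m_T>0$.

For $\circ\in\{T,\times\}$, let $\Lambda_\circ(\theta)$ be the logarithm of the spectral radius of the matrix $\sum_{a,r}Q^\circ(a,r,s'\mid s)e^{\theta\ell}$. Define
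$$I_\times(u)=\sup_{\theta\ge0}\{\theta u-\Lambda_\times(\theta)\},\qquad I_T(u)=\sup_{\theta\le0}\{\theta u-\Lambda_T(\theta)\}.$$

### 4.2 The Exact Rate

**Theorem 4.4.** Suppose Assumptions 4.1 and 4.2 hold and $D_{\rm act}>D_{\rm env}$. Let $H\to\infty$ with
$$\frac K{\log H}\to\kappa\in(0,\infty),\qquad \frac{\log\Omega}{\log H}\to b\in[0,\infty),$$
and put $u=b/\kappa$. Then $\mathcal R_K=H^{\mathcal E(\kappa,b)+o(1)}$, where
$$\mathcal E(\kappa,b)=\min\Big\{1,\ \kappa I_\times(u)+\big(1-\kappa I_T(u)\big)_+\Big\}.\tag{1}$$
Let $\Delta$ be the average reward of $\beta^T$ minus that of $\beta^S$, both in the target. If $u<m_T$, then
$$J(\beta^T)-J(\pi_K)=(\Delta+o(1))\,\mathcal R_K+O(H\epsilon_H).\tag{2}$$

**Remark 4.5.** The model alternates between two beliefs. It holds the wrong one for about $e^{KI_\times(u)}$ steps and the right one for about $e^{KI_T(u)}$ steps. A longer context makes mistakes rarer but makes each one last longer. The last term of (2) is negligible for binned returns.

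Once the two demonstrators are fixed, a consistent transformation $\psi$ enters (1) only through $\Omega$. Matching the label distributions exactly gives $\Omega=N^S/N^T$ and leaves both rate functions unchanged.

### 4.3 Long Contexts and Inconsistent Augmentation

**Theorem 4.6.** Suppose Assumptions 4.1 and 4.2 hold, and fix $q\in[0,1)$. There are $\kappa_0,\theta,C>0$ such that the following holds for large $H$ and $K\ge\kappa_0\log(H+\Omega)$.

1. If $D_{\rm env}+\lambda>D_{\rm act}$, then $\mathcal R_K\le C\log(2+\Omega)$ and
$$|J(\beta^T)-J(\pi_K)|\le C\log(2+\Omega)+CH\epsilon_H.$$
2. If $D_{\rm env}+\lambda<D_{\rm act}$, then all $H$ steps are source steps with probability at least $\exp(-C\Omega^{-\theta})$.

**Remark 4.7.** When $D_{\rm act}>D_{\rm env}$, the critical rate of inconsistency is $q^*=1-e^{D_{\rm env}-D_{\rm act}}$. For bounded $\Omega$, crossing it takes $\mathcal R_K$ from order $H$ to order 1. The values of the altered labels play no role.

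Suppose $\beta^T$ is optimal for the entropy-regularized average reward at temperature $\eta$. Its Bellman equation reads $\eta\log\beta^T(a\mid s)=\mathbb E[r+V(s')\mid s,a]-V(s)-\bar r^*$, where $\bar r^*$ is the optimal regularized value. Averaging under $Q^\times$ shows that $\eta D_{\rm act}$ is the regularized loss per step of $\beta^S$ in the target. So with $q=0$, a long context locks onto the source policy when that loss exceeds $\eta D_{\rm env}$, and adapts when it is smaller. Adaptation fails where it is most needed.

### 4.4 The Best Context and the Critical Amount of Source Data

Below, "every $K$" means every sequence $K(H)$ for which Assumption 4.2 holds. We suppose that this includes all logarithmic sequences.

**Corollary 4.8.** Suppose Assumption 4.1 holds, $\Omega$ is bounded and $D_{\rm act}\ne D_{\rm env}$. Exactly one of the following occurs.

1. If $D_{\rm env}>D_{\rm act}$, long contexts give $\mathcal R_K=O(1)$.
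2. If $0<I_\times(0)<I_T(0)$, every $K$ has
$$\mathcal R_K\ge H^{I_\times(0)/I_T(0)-o(1)},$$
and $K^*=\lfloor\log H/I_T(0)\rfloor$ attains this exponent. Both $K=o(\log H)$ and $K=\omega(\log H)$ give exponent 1.
3. If $I_\times(0)\ge I_T(0)$, every $K$ has $\mathcal R_K=H^{1-o(1)}$.

In case 2, if instead $\Omega=H^{b+o(1)}$, some $K$ has exponent below 1 if and only if
$$b<b^*:=\sup\{u/I_\times(u):\ u>0,\ I_\times(u)<I_T(u)\},$$
and $0<b^*<\infty$.

**Remark 4.9.** The number $I_T(0)$ is the Chernoff information rate between $Q^S$ and $Q^T$, which is symmetric in the two domains. Hence $K^*$ does not depend on where the model is deployed. It can be used when the deployment domain is unknown and no domain flag can be supplied.

### 4.5 Sample Complexity

For logarithmic contexts, these effects appear with polynomially many trajectories.

**Proposition 4.10.** Suppose Assumptions 4.1 and 4.2 hold. Let $\hat\pi$ minimize the empirical loss over a finite class $\Pi$ that contains the population minimizer. If
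$$N^T\alpha^T\ge H^5e^{C(K+1)}\log(|\Pi|/\delta),$$
then $|J(\hat\pi)-J(\pi_K)|\le1$ with probability at least $1-\delta$.

## 5 Examples

**Proposition 5.1.** The following hold under Assumption 4.1.

1. *Bandits.* If there is one state and $D_{\rm act}>D_{\rm env}>0$, case 2 of Corollary 4.8 holds.
2. *Small shifts.* Let $\beta^S=\beta^T(1+\zeta\varphi)$ and $P^S=P^T(1+\zeta\chi)$ for fixed centered functions $\varphi,\chi$. Put $v_a=\mathbb E\varphi^2/2$ and $v_e=\mathbb E\chi^2/2$ under the stationary law of $Q^T$. If $v_a>v_e>0$, case 2 holds for small $\zeta$, and
$$\frac{I_\times(0)}{I_T(0)}\longrightarrow\Big(\frac{v_a-v_e}{v_a+v_e}\Big)^2\qquad(\zeta\to0).$$
3. *No context works.* Let $s\in\{0,1\}$, $a\in\{\pm1\}$, $r=1-s$, and
$$P^T(s'=0\mid s,a)=\tfrac12+\zeta sa,\qquad P^S(s'=0\mid s,a)=\tfrac34-\zeta sa.$$
Both demonstrators are uniform at state 0. At state 1, each takes the action optimal in its own domain with probability $399/400$. For small $\zeta>0$, case 3 holds. If $\Omega$ is bounded and $\epsilon_H=O(1/H)$, then $J(\beta^T)-J(\pi_K)=H^{1-o(1)}$ for every $K$.

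In a bandit, the right belief always outlasts the wrong one. In the third example, the source dynamics favor the state where the demonstrators agree, and this makes the wrong belief the more stable one.

## 6 Conclusion and Future Work

We determined when a pooled DT adapts to the target and how much it loses when adaptation is slow. The answer depends on two large deviation rates that matching the distributions of total returns does not change. Inconsistent labels do change the outcome, because they identify the source data.

Our results cover two finite domains with common support and a trajectory-level prompt. A running return-to-go carries information from outside the window and needs a separate analysis. We quantify the cost of pooling and leave its statistical benefit aside. Whether our mechanism drives the neural experiments of Wang et al. (2026) is untested. It predicts that random inconsistent relabeling should recover part of REAG's gain.

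## A Tools

Let $\mathcal F_t$ be the deployed history up to $s_t$. With $k=\min\{K,t-1\}$, define
$$L_t=\sum_{i=t-k}^{t-1}(\ell(x_i)+\lambda)-\log\Omega.$$
Under $Q^S$ and $Q^T$, the probabilities of a state at a given time vanish together. Otherwise they are bounded below, uniformly in time. Bayes' rule therefore gives
$$\log\frac{w_t}{1-w_t}=L_t+O(1).\tag{3}$$
For $t\le K+1$ the error is at most $2\epsilon_H$, since the initial law is shared. By Assumption 4.2, the conditional law of $x_t$ given $\mathcal F_t$ is
$$e^{\pm2\epsilon_H}\big(w_tQ^T+(1-w_t)Q^\times\big).\tag{4}$$
In particular, every possible step has probability at least $c$.

We use three standard facts about a finite irreducible step kernel $Q$. The first two follow from the Perron–Frobenius theorem (see Dembo and Zeitouni, 1998, §3.1).

- **(F1)** $\Lambda$ is analytic and convex, and $\Lambda'(0)$ is the stationary mean of $\ell$. From any state, $\mathbb E\exp(\theta\sum_{i\le n}\ell(x_i))\le C_\theta e^{n\Lambda(\theta)}$.
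- **(F2)** Let $v_\theta$ be the right Perron vector. Under the tilted kernel $Qe^{\theta\ell-\Lambda(\theta)}v_\theta(s')/v_\theta(s)$, the stationary mean of $\ell$ is $\Lambda'(\theta)$. Its log-likelihood ratio to $Q$ over $n$ steps is $\theta\sum\ell-n\Lambda(\theta)+O(1)$.
- **(F3)** For any $\phi$ with stationary mean $\bar\phi$, the Poisson equation $\mathbb E_Q[\phi(x)+h(s')\mid s]=\bar\phi+h(s)$ has a solution. Azuma's inequality then gives $\mathbb P(\max_{j\le n}|\sum_{i\le j}\phi(x_i)-j\bar\phi|\ge z)\le Ce^{-cz^2/n}$.

Since $Q^Te^{-\ell}=Q^S$, we have $\Lambda_T(-1)=\Lambda_T(0)=0$. As $m_T>0$, the analytic function $\Lambda_T$ is strictly convex. The kernels $Q^T$ and $Q^\times$ agree within constant factors, so $\Lambda_T-\Lambda_\times$ is bounded. Thus $\Lambda_T'$ and $\Lambda_\times'$ are strictly increasing with the same open range, which contains $m_T$ and $m_\times$.

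Suppose $m_\times<0$. Then every mean $z\in[m_\times,m_T]$ is attained by tilting either kernel, at cost $I_\times(z)$ or $I_T(z)$ per step. These costs are continuous, and positive in the interior. For $0\le u\le m_T$, the maximizer defining $I_T(u)$ lies in $[-1,0]$, because $\Lambda_T'(-1)<0$.

**Lemma A.1.** Let $\phi$ have stationary means $\phi_T$ and $\phi_\times$ under $Q^T$ and $Q^\times$. Over any $n$ consecutive times, conditionally on the history at the first,
$$\mathbb E\sum\phi(x_t)=\mathbb E\sum\big(w_t\phi_T+(1-w_t)\phi_\times\big)+O\Big(1+n\epsilon_H+\mathbb E\sum w_t(1-w_t)\Big).$$

*Proof.* Let $h_T,h_\times$ solve the two Poisson equations. Put $\Phi_t=w_th_T(s_t)+(1-w_t)h_\times(s_t)$, with $w_{H+1}=w_H$. By (3) the log-odds have bounded increments, so $|w_{t+1}-w_t|\le Cw_t(1-w_t)$.

Evaluate $\mathbb E[\phi(x_t)+\Phi_{t+1}\mid\mathcal F_t]$ using (4). Replace $\Phi_{t+1}$ by $h_T(s_{t+1})$ in the term of weight $w_t$, and by $h_\times(s_{t+1})$ in the other term. The total error is $O(\epsilon_H+w_t(1-w_t))$, and the result is $w_t\phi_T+(1-w_t)\phi_\times+\Phi_t$. Sum over $t$. ∎

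## B Proof of Theorem 4.4

Here $\lambda=0$ and $m_\times<0\le u$. Let $B=\max|\ell|$. Call time $t$ *high* if $L_t\ge\sqrt K$ and *low* if $L_t\le-\sqrt K$. Equations (3) and (4) give the following comparison.

**(C)** A path of at most $K$ steps, all taken at high times, has conditional probability $e^{\pm o(K)}$ times its probability under $Q^T$. The same holds for low times and $Q^\times$. The error is uniform over histories.

First suppose $u\ge m_T$, so that $I_T(u)=0$ and $\mathcal E=1$. Fix $\varepsilon>0$. If $L\ge\varepsilon K$ at $K+1$ consecutive times, then $\ell$ sums to at least $(m_T+\varepsilon/2)K$ over the first $K$ of them. By (C) and (F3), this has probability $o(1)$. Otherwise $1-w\ge ce^{-\varepsilon K}$ at one of those times. Hence $\mathcal R_K\ge cHe^{-\varepsilon K}/K$, which proves (1) in this case.

From now on $u<m_T$. Write $I_\times$ and $I_T$ for the values at $u$, both positive. For $t>K$, let $A_t^+$ be the event that times $t-K,\dots,t-1$ are all high. Let $A_t^-$ be the event that they are all low. Both events are empty for $t\le K$.

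**Lemma B.1 (Leaving a belief).** For $K<t\le H$,
$$\mathbb E[(1-w_t)\mathbf 1_{A_t^+}]+\mathbb P(A_t^+,\ t\text{ not high})\le e^{-K(I_T-o(1))},$$
$$\mathbb P(A_t^-,\ t\text{ not low}\mid\mathcal F_{t-K})\le e^{-K(I_\times-o(1))}\,\mathbf 1\{t-K\text{ low}\}.$$

*Proof.* Let $\theta\in[-1,0]$ attain $I_T$. Both $1-w_t$ and $\mathbf 1\{t\text{ not high}\}$ are at most $Ce^{\sqrt K+\theta L_t}$. By (C) and (F1),
$$\mathbb E[e^{\theta L_t}\mathbf 1_{A_t^+}]\le e^{K(\Lambda_T(\theta)-\theta u+o(1))}.$$
For the second bound, take $\theta\ge0$ attaining $I_\times$ and use $\mathbf 1\{t\text{ not low}\}\le e^{\theta(L_t+\sqrt K)}$ in the same way. ∎

Call the history at time $v$ *committed up* if $\mathbb P(A^+_{v+K}\mid\mathcal F_v)\ge1/2$. Define *committed down* using $A^-_{v+K}$.

**Lemma B.2 (Entering a belief).** Fix $\varepsilon>0$. For large $H$, every $t\le H-2K$ and every history $\mathcal F_t$, the history at time $t+K$ is

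1. committed up with probability at least $e^{-K(I_\times+\varepsilon)}$;
2. committed down with probability at least $e^{-K(I_T+\varepsilon)}$;
3. committed up or down with probability at least $e^{-\varepsilon K}$;
4. committed down with probability at least $e^{-\varepsilon K}$, if $t=1$.

*Proof.* **Step 1: a criterion.** Fix $\delta>0$ and $v>K$. Suppose $L_v\ge3\delta K$. Suppose also that, for every $j\le K$, the sum of $\ell$ over the oldest $j$ steps of the window is at most $jm_T+\delta K$.

If $v+j$ with $j<K$ is the first time that is not high, the $j$ new steps have sum at most $jm_T-\delta K$. By (C) and (F3), the probability that this happens for some $j$ is at most $Ke^{o(K)-cK}$. So the history is committed up. Symmetrically, it is committed down if $L_v\le-3\delta K$ and the oldest sums are at least $jm_\times-\delta K$.

**Step 2: two kernels.** For parts 1–3, choose kernels $\nu_-$ and $\nu_+$ as follows.

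| Part | $\nu_-$ | $\nu_+$ | Cost $I$ |
|---|---|---|---|
| 1 | $Q^\times$ tilted to mean $u+\eta$ | $Q^T$ | $I_\times(u+\eta)$ |
| 2 | $Q^\times$ | $Q^T$ tilted to mean $u-\eta$ | $I_T(u-\eta)$ |
| 3 | $Q^\times$ | $Q^T$ | $0$ |

Take $\eta>0$ so small that the first two costs are within $\varepsilon/2$ of $I_\times$ and $I_T$, and the stationary means of $\ell$ satisfy $m_\times\le m_-<m_+\le m_T$.

**Step 3: a schedule that avoids the threshold.** The comparison (C) is unavailable near $L=0$, and the outgoing steps are arbitrary. We construct a schedule that spends little time there.

Fix a large integer $n_0$ and put $n=n_0^2$. Divide the next $K$ steps into $n$ blocks with endpoints $t_i=t+\lfloor iK/n\rfloor$. Define the $\mathcal F_t$-measurable numbers
$$z_i=\frac1K\Big(\sum_{\max\{1,t_i-K\}\le v<t}\ell(x_v)-\log\Omega\Big).$$
Note that $z_n\to-u$.

For each $j\in\{0,\dots,n_0\}$, define signs $\sigma_i$ and a path by $y_0=0$ and $y_{i+1}=y_i+m_{\sigma_i}/n$. For $i<n_0$, let $\sigma_i=+$ exactly when $i<j$. For $i\ge n_0$, let $\sigma_i=+$ exactly when $y_i+z_i\ge0$.

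At index $n_0$, consecutive paths are $(m_+-m_-)/n$ apart. Afterwards a higher path never receives a smaller increment, so the gaps never shrink. Call $i\in[n_0,n]$ *critical* for a path if $|y_i+z_i|\le3B/n$. Each index is critical for at most
$$D_0=1+\frac{6B}{m_+-m_-}$$
paths.

Discard the paths for which $n$ is critical. If $n_0\ge2D_0$, at least $n_0/2$ paths remain, so one of them has at most $2D_0n_0$ critical indices. Fix that path. Call block $i$ *exceptional* if $i<n_0$ or $i$ is critical. The fraction of exceptional blocks is at most $(1+2D_0)/n_0$.

**Step 4: change of measure.** Let $\nu$ generate block $i$ from $\nu_{\sigma_i}$. Let $G$ be the event that, in every block, each initial sum of $\ell$ is within $K^{2/3}$ of $m_{\sigma_i}$ times its length. By (F3), $\nu(G)\ge1/2$ for large $H$.

Since $L$ moves by at most $2B$ per step, on $G$ we have
$$|L/K-y_i-z_i|\le2B/n+o(1)$$
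throughout block $i$. A nonexceptional block is therefore entirely high if $\sigma_i=+$, and entirely low if $\sigma_i=-$. By (C) and (F2), the log-likelihood ratio of $\nu$ to the deployed law over such a block is at most $IK/n+o(K)$. Over an exceptional block it is at most $CK/n$, with $C$ independent of $n_0$. Hence
$$\mathbb P(G\mid\mathcal F_t)\ge\tfrac12\exp\Big(-K\Big[I+\frac{C(1+2D_0)}{n_0}+o(1)\Big]\Big).$$
Choose $n_0$ so that the middle term is below $\varepsilon/4$.

On $G$, we have $L_{t+K}/K=y_n+z_n+o(1)$ with $|y_n+z_n|>3B/n$. The first $j$ new steps have sum between $jm_\times-o(K)$ and $jm_T+o(K)$. Step 1 with $\delta=B/(2n)$ shows that the history is committed in the direction of $y_n+z_n$. This proves part 3. In part 1 we have $y_n\ge u+\eta$, and in part 2 we have $y_n\le u-\eta$, which fixes the direction.

**Step 5: the start.** For part 4, generate $K$ steps from $Q^\times$. With probability at least $1/2$, every sum of the first $j$ steps is within $K^{2/3}$ of $jm_\times$. Since $m_\times<0$, all times from $K^{3/4}$ to $K+1$ are then low. So this event has deployed probability $e^{-o(K)}$, and on it Step 1 applies. ∎

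*Proof of Theorem 4.4.* Fix $0<\varepsilon<I_\times/3$.

**Upper bound.** Consider the maximal runs of times at which $A_t^+$ fails. A run starts at time 1, or just after a time $t$ at which $A_t^+$ holds and $t$ is not high. By Lemma B.1, the expected number of runs is at most $1+He^{-K(I_T-\varepsilon)}$.

By Lemma B.2(1), any $2K$ consecutive steps end a run with conditional probability at least $\frac12e^{-K(I_\times+\varepsilon)}$. Bounding the remaining times by Lemma B.1 gives
$$\mathcal R_K\le He^{-K(I_T-\varepsilon)}+\big(1+He^{-K(I_T-\varepsilon)}\big)\,4Ke^{K(I_\times+\varepsilon)}.$$
Together with $\mathcal R_K\le H$, this is the upper bound in (1).

**Lower bound.** Put $M=\lfloor\min\{H/3,\,e^{K(I_\times-\varepsilon)}\}\rfloor$, which is much larger than $K$. By Lemma B.1, from a history that is committed down, the next $M$ times are all low with probability at least
$$\tfrac12-Me^{-K(I_\times-o(1))}\ge\tfrac14.$$
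At low times $1-w_t\ge1/2$, so these times contribute at least $M/8$ in expectation. Lemma B.2(4) then gives
$$\mathcal R_K\ge e^{-\varepsilon K}M/8.$$

Next divide the horizon into $\lfloor H/(3M)\rfloor$ epochs of length $3M$. In the first third of each epoch, apply Lemma B.2(2) every $K$ steps and stop at the first history that is committed down. This yields
$$\mathcal R_K\ge cH\min\big\{1,\ (M/K)e^{-K(I_T+\varepsilon)}\big\}.$$
Let $\varepsilon\to0$. If $\kappa I_\times\ge1$, the first bound has exponent 1. Otherwise the two exponents are $\kappa I_\times$ and $\min\{1,1+\kappa I_\times-\kappa I_T\}$, whose maximum is (1).

**Return.** Lemma A.1 with $\phi=r$ gives
$$J(\beta^T)-J(\pi_K)=\Delta\mathcal R_K+O(1+H\epsilon_H+U),\qquad U=\mathbb E\sum_tw_t(1-w_t).\tag{5}$$
It remains to show $U=o(\mathcal R_K)$. The expected number of low times is at most $2\mathcal R_K$. We bound $U$ over four kinds of times.

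- Low times contribute at most $Ce^{-\sqrt K}\mathcal R_K$.
- Times with $A_t^+$ contribute at most $He^{-K(I_T-\varepsilon)}$, by Lemma B.1.
- Times with $A_t^-$ that are not low contribute at most $2\mathcal R_Ke^{-K(I_\times-\varepsilon)}$, by Lemma B.1.
- Times with neither $A_t^+$ nor $A_t^-$ form runs. Their expected number is at most $1+He^{-K(I_T-\varepsilon)}+2\mathcal R_Ke^{-K(I_\times-\varepsilon)}$. By Lemma B.2(3), each has conditional expected length at most $4Ke^{\varepsilon K}$.

Thus $U\le o(\mathcal R_K)+H^{(1-\kappa I_T)_++O(\varepsilon)}$. Since $I_\times$ and $I_T$ are positive, $(1-\kappa I_T)_+<\mathcal E$. Taking $\varepsilon$ small proves (2). ∎

## C Proof of Theorem 4.6

**Part 1.** Put $m=\min\{m_T,m_\times\}+\lambda>0$. First consider the ideal process with $\epsilon_H=0$ and an unbounded window, started from any state and any value of $L$.

Its posterior is a submartingale. The update on the action preserves the mean. The update on the transition maps $w$ to $w/(w+(1-w)Z)$, where $Z=(1-q)P^S/P^T$ has mean at most 1, and Jensen's inequality applies. Consequently $\sum_t\mathbb E(w_{t+1}-w_t)^2\le1$.

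Some possible step has $\ell+\lambda\ne0$. From any time $t$, it occurs within a bounded number of steps with probability at least $c$, and it moves $w$ by at least $cw_t(1-w_t)$. So $\sum_t\mathbb E[w_t^2(1-w_t)^2]\le C$. By Cauchy–Schwarz, $\mathbb E\sum w_t(1-w_t)\le C\sqrt n$ over $n$ steps. Lemma A.1 with $\phi=\ell+\lambda$ now gives
$$\mathbb E[L_{t+n}-L_t\mid\mathcal F_t]\ge mn-C\sqrt n\ge1$$
for a fixed large $n$. The increments are bounded, so for a small $\theta\in(0,1]$,
$$\mathbb E[e^{-\theta(L_{t+n}-L_t)}\mid\mathcal F_t]\le1-\theta/2.$$

Up to time $K+1$, the actual law of $n$ steps is within a factor $e^{O(n\epsilon_H)}$ of the ideal law. Iterating gives
$$\mathbb E(1-w_t)\le\min\{1,\ C\Omega^\theta e^{-ct}\}\qquad(t\le K+1).$$
These terms sum to at most $C\log(2+\Omega)$.

For later times, fix a small $\delta>0$. A source step occurs in $[\delta K,K+1]$ with probability at most $C\Omega^\theta e^{-c\delta K}$. Suppose there is none, and that the next one occurs at $t>K+1$. Then all but the oldest $\delta K$ actions in its window were drawn from $\pi^T$. Using $1-w_t\le Ce^{-L_t/2}$ and (F1), this event has probability at most
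$$C\,\Omega^{1/2}\exp\Big(C\delta K+(1-\delta)K\big(\Lambda_T(-\tfrac12)+2\epsilon_H\big)\Big).$$
Since $\Lambda_T(-1/2)<0$, this is at most $C\Omega^{1/2}e^{-cK}$ for small $\delta$. For large $\kappa_0$, the probability of any source step after $K+1$ is thus at most $1/H$. This bounds $\mathcal R_K$. The return bound follows from (5), which holds for every $q$, and from $U\le\mathcal R_K$.

**Part 2.** Choose $\theta\in(0,1]$ with $\Lambda_\times(\theta)+\theta\lambda<0$. Let $\mathbb E^S$ refer to running $\pi^S$ in the target. By (F1), $\mathbb E^Se^{\theta L_t}\le C\Omega^{-\theta}e^{-c\min\{K,t\}}$. Jensen's inequality and $\log(1+z)\le z^\theta/\theta$ give
$$\mathbb P(\text{all steps are source steps})=\mathbb E^S\prod_t(1-w_t)\ge\exp\Big(-C\sum_t\mathbb E^Se^{\theta L_t}\Big).$$
The sum is at most $C\Omega^{-\theta}(1+He^{-cK})$, and $He^{-cK}\le1$ for large $\kappa_0$. ∎

## D Remaining Proofs

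*Proof of Lemma 4.3.* Let $W$ be a possible value of $(c_t,x_t)$. Then $Q^d(W)\ge e^{-C(K+1)}$. By (F3), the other mixture components produce label $f$ with probability at most $Ce^{-cH}$. In case 1, $\beta^d$ fails to produce it with probability at most $Ce^{-cH}$, and the claim follows.

In case 2, perturbation of the simple Perron eigenvalue, together with aperiodicity, gives $\|M_\xi^n\|\le Ce^{-cn\xi^2}$ on $[-\pi,\pi]$. For small $\xi$ it also gives, uniformly in $n$,
$$M_\xi^n=e^{n(i\xi\bar r^d-\sigma^2\xi^2/2+O(|\xi|^3))}\big(M_0^n+O(|\xi|)\big),\qquad\sigma^2>0.$$
Suppose $W$ runs from $s$ to $s'$, with $n_1$ steps before it and $n_2$ after it. Let $\mu$ be the initial law. The characteristic function of $g$ given $W$ is
$$\frac{(\mu M_\xi^{n_1})(s)}{(\mu M_0^{n_1})(s)}\;e^{i\xi\sum_Wr}\;(M_\xi^{n_2}\mathbf 1)(s').$$
The denominator is bounded below, and $n_1+n_2=H-o(\sqrt H)$. Fourier inversion with $\xi=y/\sqrt H$ and dominated convergence give, uniformly in $W$ and $z$,
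$$\sqrt{2\pi H\sigma^2}\;Q^d(g=z\mid W)=e^{-(z-H\bar r^d)^2/(2H\sigma^2)}+o(1).$$
Hence $Q^d(g\in B^d\mid W)=(1+o(1))\,Q^d(g\in B^d)\ge c/\sqrt H$. The other components are negligible in comparison, and Bayes' rule finishes the proof. ∎

*Proof of Corollary 4.8.* By convexity, $I_\times(0)>0$ exactly when $D_{\rm act}>D_{\rm env}$. Case 1 is Theorem 4.6(1). Otherwise pass to a subsequence along which $K/\log H\to\kappa\in[0,\infty]$.

If $\kappa=0$, then $1-w_t\ge ce^{-BK}$ gives exponent 1. If $\kappa=\infty$, Theorem 4.6(2) does. In between, (1) reads
$$\mathcal E=\min\Big\{1,\ \max\big\{\kappa I_\times(u),\ 1-\kappa(I_T(u)-I_\times(u))\big\}\Big\}.$$
For $b=0$, minimizing over $\kappa$ gives cases 2 and 3. For $b>0$, substitute $\kappa=b/u$. Then $\mathcal E<1$ exactly when $b<u/I_\times(u)$ and $I_\times(u)<I_T(u)$. Continuity gives $b^*>0$, and $b^*\le m_T/I_\times(0)$. ∎

*Proof of Proposition 4.10.* Put $N=N^S+N^T$ and $h^2=1-\sum_a\sqrt{\pi\pi_K}$. Apply the AM–GM inequality over times, and then over the independent trajectories:
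$$\mathbb E\prod_{\tau,t}(\pi/\pi_K)^{1/(2H)}\le\Big(1-\frac1H\sum_t\mathbb E_{\rm pool}h_t^2\Big)^N.$$
The product is at least 1 for $\hat\pi$. Markov's inequality and a union bound give $\sum_t\mathbb E_{\rm pool}h_t^2\le H\log(|\Pi|/\delta)/N$ for $\hat\pi$, with probability at least $1-\delta$.

At each time, every possible input $(c_t,f)$ has pooled probability at least $(N^T\alpha^T/N)e^{-C'(K+1)}$. For large enough $C$, the two policies are therefore within $c/H^2$ in total variation at every such input. Couple the two rollouts to conclude. ∎

*Proof of Proposition 5.1.* **Part 1.** By Jensen's inequality, $\sum_r(P^T)^{1+\theta}(P^S)^{-\theta}\ge1$ for $\theta\ge0$. So $\Lambda_\times(1)\ge0$, and the minimizer $\theta$ of $\Lambda_\times$ lies in $(0,1)$. Also $\sum_r(P^T)^\theta(P^S)^{1-\theta}\le1$, strictly for some action. Therefore
$$e^{-I_\times(0)}=e^{\Lambda_\times(\theta)}\ge\sum_a(\beta^S)^{1-\theta}(\beta^T)^\theta>e^{\Lambda_T(\theta-1)}\ge e^{-I_T(0)}.$$

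**Part 2.** We have $\ell=-\zeta(\varphi+\chi)+O(\zeta^2)$. Under either kernel, $\mathbb E[\ell\mid s]=O(\zeta^2)$, since it is a sum or difference of KL divergences. For $|\theta|\le1$, the matrix defining $\Lambda$ has row sums
$$1+\theta\,\mathbb E[\ell\mid s]+\tfrac12\theta^2\,\mathbb E[\ell^2\mid s]+O(\zeta^3).$$
Its spectral radius is the average of these row sums under the normalized left Perron vector. That vector is within $O(\zeta)$ of the stationary law of $Q^T$. Hence
$$\Lambda(\theta)=\zeta^2\big[\theta(v_e\pm v_a)+\theta^2(v_a+v_e)\big]+O(\zeta^3),$$
with $+$ for $T$ and $-$ for $\times$. By convexity, the minimizers lie in $(-1,1)$ for small $\zeta$. Minimizing gives
$$I_T(0)\sim\frac{\zeta^2(v_a+v_e)}4,\qquad I_\times(0)\sim\frac{\zeta^2(v_a-v_e)^2}{4(v_a+v_e)}.$$

**Part 3.** Keep the demonstrators fixed and set $\zeta=0$. The matrices then have rank one, so their spectral radii equal their traces. For $\theta\in[-1,0]$, state 0 alone gives $e^{\Lambda_T(\theta)}\ge\frac12(2/3)^\theta\ge\frac12$. On the other hand,
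$$e^{\Lambda_\times(1/2)}=\frac12\sqrt{\frac23}+\sqrt2\,\sqrt{\frac1{400}\cdot\frac{399}{400}}<0.48.$$
So $I_\times(0)>\log2\ge I_T(0)$. The inequality $I_\times(0)>I_T(0)$ persists for small $\zeta$ by continuity.

For the return, let $h$ solve the Poisson equation for $r$ under $Q^T$. Then $h(0)>h(1)$. Telescoping with (4) gives, for a constant $c_\zeta>0$,
$$J(\beta^T)-J(\pi_K)=c_\zeta\,\mathbb E\sum_t(1-w_t)\mathbf 1\{s_t=1\}+O(1+H\epsilon_H).$$
Every step leads to state 1 with probability at least $c$, and $1-w_{t+1}\ge c(1-w_t)$. So the expectation is at least $c(\mathcal R_K-1)$, and Corollary 4.8(3) applies. ∎
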